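# Perfect Secrecy in the 2-User Gaussian Symmetric Interference Channel: Shared Data Bits versus Shared Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohapatra and Murthy gave perfectly secret schemes for the symmetric deterministic interference channel with a cooperative link of rate $C$. This work determines how much of their performance carries over to the real Gaussian symmetric channel. Every codeword is power constrained, both gains are at least at the noise level, and leakage must be exactly zero for every value of the eavesdropping receiver's own message. If the link carries only functions of the messages, no user can exceed rate $C$, and this is the exact capacity for $C$ up to an explicit threshold. Random bits change the answer. For every $C>0$ and every interference exponent $\alpha\ne1$, the symmetric capacity is then found to within a gap depending only on $\alpha$, and it matches the weak-secrecy capacity to within such a gap. Even one biased random bit in each direction *per block* raises the capacity from zero to within such a gap of the non-cooperative weak-secrecy capacity. Thus, for fixed $C>0$ and $\alpha<2$, $\alpha\neq1$, the advantage of random bits over data bits grows without bound with the SNR.

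## I. Introduction

Two base stations serving different subscribers can spend their backhaul in two ways. They can exchange data and cancel the interference, or they can exchange random bits and mask it. Mohapatra and Murthy [1] studied this choice in the symmetric linear deterministic interference channel (SLDIC), under perfect secrecy. Their schemes for weak and moderate interference exchange only data, while random bits improve their rates under very high interference. They left outer bounds and the Gaussian channel for future work. This paper treats the Gaussian channel while keeping the requirement of perfect secrecy.

The sequel [2] gave outer bounds and Gaussian schemes, but relaxed the Gaussian requirement to weak secrecy. Without cooperation, the deterministic channel was studied further in [3], and Chen [4] found the weak-secrecy sum generalized degrees of freedom for almost all gains. Li and Chen [5] showed that common randomness of sufficiently high rate removes the weak-secrecy penalty in this measure. Perfect secrecy under real addition was studied by Vatedka, Kashyap and Thangaraj [6] for a bidirectional relay with independent encoders. They achieved it with unbounded inputs and ruled it out for finitely supported ones. Langberg and Effros [7] built a network in which a single bit enlarges the maximal-error capacity region.

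The results here concern the real channel with a per-codeword power constraint, and secrecy for every value of the other message. Let $\alpha=\log\mathsf{INR}/\log\mathsf{SNR}$. The main findings are:

1. When only data bits are shared, each rate is at most $C$, whatever private randomness is used (Theorem 1). In particular, the rate that [1] obtains without cooperation is lost entirely.
2. When random bits are shared, a finite-constellation code whose inputs always determine the messages has rate at most $2C$ (Theorem 2).
3. Both limits are overcome by discarding the message with vanishing probability, on a coin toss known to both transmitters. One such coin per user per block is enough (Theorem 4).
4. For $C>0$ and $\alpha\ne1$, the resulting symmetric rate is optimal to within a gap depending only on $\alpha$, even among weakly secret codes (Theorem 3).

The analyticity step in Theorem 1 comes from [6]. Completing an approximate distribution to an exact one by a rare mixture component is a device from exact common information [8], [9]. Aligned jamming appears in [1], [4], [10], and the use of one shared mask at both receivers appears in [1], [5]. To my knowledge, the separation between data and random bits, the effect of one bit, and the resulting perfect-secrecy capacity approximation are new.

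*Notation:* Logarithms are to base 2, $(x)^+=\max\{x,0\}$, and $\{i,j\}=\{1,2\}$. Floors of vectors are taken componentwise.

## II. System Model

As in [2], the channel is real:
$$y_1=h_dx_1+h_cx_2+z_1,\qquad y_2=h_dx_2+h_cx_1+z_2,\tag{1}$$
with independent $\mathcal N(0,1)$ noises and $|h_d|,|h_c|\ge1$. Define
$$m=\log|h_d|,\quad n=\log|h_c|,\quad \alpha=n/m,$$
$$q=\max\{m,n\},\quad r=|m-n|,\quad p=(m-n)^+.$$
These need not be integers. Note that $q=p+n$.

In a code of length $N$, the messages $W_i$ are independent and uniform on $2^{NR_i}$ values, and each transmitter has private randomness. Every transmitted codeword must satisfy $\|\mathbf x_i\|^2\le N$. The average error probability must vanish as $N\to\infty$.

The cooperative link is hidden from the receivers. It follows a fixed, possibly interactive, schedule and carries at most $tC$ bits in each direction by time $t$. Encoding is causal. Let $V$ be the transcript of the link. By the usual rectangle property of two-party protocols,
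$$(W_1,\mathbf x_1)-V-(W_2,\mathbf x_2)\quad\text{is a Markov chain}.\tag{2}$$
A code *shares only data* if each bit on the link is a function of the sender's message and of the bits it has already received. Such a code may still use private randomness for wiretap coding and jamming.

A code is *perfectly secret* if
$$I(W_i;\mathbf y_j\mid W_j)=0,\qquad i=1,2.\tag{3}$$
In the SLDIC of [1], receiver $j$ recovers $W_j$ without error, so (3) is equivalent there to the condition $I(W_i;\mathbf y_j)=0$. *Weak secrecy* means $I(W_i;\mathbf y_j)=o(N)$.

The supremum of achievable symmetric rates is denoted by $R_P$ under (3), by $R_D$ under (3) with only data shared, and by $R_W$ under weak secrecy. Thus $R_D\le R_P\le R_W$.

The Gaussian characteristic function has no zeros. Hence (3) holds if and only if, for every $w_j$, the law of the noiseless signal
$$\mathbf s_j=h_d\mathbf x_j+h_c\mathbf x_i$$
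given $(W_i,W_j)=(w_i,w_j)$ does not depend on $w_i$.

Finally, if $m\ne n$ and both transmitters know $t_1,t_2$, the inputs
$$x_i=\frac{h_dt_i-h_ct_j}{h_d^2-h_c^2}\tag{4}$$
deliver exactly $t_i$ to receiver $i$. Their magnitudes are at most $\max_i|t_i|/\Gamma$, where $\Gamma=\big||h_d|-|h_c|\big|$.

## III. Outer Bounds

### A. Sharing only data bits

**Theorem 1.** *Every perfectly secret code that shares only data satisfies*
$$\Pr[\hat W_i=W_i]\le2^{N(C-R_i)},\qquad i=1,2.\tag{5}$$
*If $C\le C_0\triangleq\frac12\log\left(1+\frac{2\Gamma^2}{\pi e}\right)$, the capacity region of such codes is exactly $[0,C]^2$.*

*Proof.* Fix $w_2$. The transcript is then a function of $w_1$. It takes at most $2^{NC}$ values, because the bits sent by transmitter 2 are determined by those sent by transmitter 1.

Suppose that $w_1$ and $w_1'$ produce the same transcript. Under both messages, $\mathbf x_2$ has the same characteristic function $\psi$ and is independent of $\mathbf x_1$. Let $\varphi,\varphi'$ be the two characteristic functions of $\mathbf x_1$. Secrecy gives
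$$\varphi(h_c\mathbf t)\,\psi(h_d\mathbf t)=\varphi'(h_c\mathbf t)\,\psi(h_d\mathbf t),\qquad \mathbf t\in\mathbb R^N.$$
Since $\psi\ne0$ near the origin, $\varphi=\varphi'$ near the origin. Both functions are analytic because $\mathbf x_1$ is bounded, so they agree everywhere. Therefore $(\mathbf x_1,\mathbf x_2)$, and hence $\mathbf y_1$, has the same law under $w_1$ and $w_1'$.

The probabilities of correct decoding thus sum to at most one over the messages with a given transcript. Summing over transcripts and averaging over $w_2$ proves (5).

For achievability, divide the transmission into sub-blocks, and exchange the messages of each sub-block during the preceding one. Use (4), with $t_i$ taken from a point-to-point code of peak amplitude $\Gamma$. Receiver $j$ sees only $t_j+z_j$, so (3) holds. A uniform input and the entropy power inequality show that such codes exist at all rates below $C_0$. ∎

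### B. Codes whose inputs determine the messages

An ordinary wiretap code assigns disjoint sets of codewords to different messages. Shared random bits can at most double the bound of Theorem 1 for such codes.

**Theorem 2.** *Suppose that a perfectly secret code has finitely many possible input sequences, and that $W_1$ is almost surely a function of $(\mathbf x_1,\mathbf x_2,W_2)$. Then $R_1\le2C$.*

*Proof.* Fix $w_2$. The support of $\mathbf s_2$ is the same for all $w_1$. Let $\mathbf s^*$ be its lexicographically largest point. For each $w_1$, choose a transcript $v$ and inputs $(\mathbf x_1,\mathbf x_2)$ that have positive joint probability given $(w_1,w_2)$ and produce $\mathbf s^*$.

By (2), the conditional support of the inputs given $(w_1,w_2,v)$ is a product set, whose second factor depends only on $(w_2,v)$. The chosen $\mathbf x_2$ must maximize $h_d\mathbf x_2$ lexicographically over that factor, since otherwise $\mathbf s^*$ could be increased. So $v$ determines $\mathbf x_2$, then $\mathbf x_1=(\mathbf s^*-h_d\mathbf x_2)/h_c$, and then $w_1$. There are at most $2^{2NC}$ transcripts. ∎

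### C. Arbitrary codes

Let $\sigma=(n-2r)^+$ and $\tau=(n-r)^+$, and define
$$R^*(C)=p+\min\left\{n,\ \frac{n+2C}{3},\ C+\frac{\sigma+\tau}{2},\ 2C+\sigma\right\}.\tag{6}$$

**Theorem 3.** *There is an absolute constant $c$ such that $R_W\le R^*(C)+c$ whenever $m\ne n$ and $C\ge0$.*

The proof is in the Appendix. The second term of (6) corresponds to a bound of [2], and the case $C=0$ agrees with [4]. The theorem serves here to show that the next scheme is approximately optimal.

## IV. Achievable Schemes

The schemes of [1] hide a data bit by adding a random bit to it modulo 2. Over the reals, the sum of a data digit and a random digit leaks information. Wiretap coding makes the leak small, but Theorem 1 shows that it cannot make it zero. The residue is removed as follows.

### A. Hiding a codeword with one shared bit

Let $Q_1,\dots,Q_\kappa$ be powers of two, and put
$$\mathcal A=\prod_{k=1}^\kappa\{0,\dots,Q_k-1\},\qquad \mathcal A'=\prod_{k=1}^\kappa\{0,\dots,2Q_k-1\}.$$
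Let $M$ be a multiple of 4, $\delta=2^{-M/4}$ and $J=2^{(2\kappa+1)M}$. For each of at most $|\mathcal A|^M$ messages $w$, draw a bin of $J$ codewords, all independent and uniform on $\mathcal A^M$.

Let $\mathbf d$ be an independent mask, uniform on $\mathcal A^M$. Three laws on $(\mathcal A')^M$ are needed:

- $P_w$ is the law of $\mathbf a+\mathbf d$, with $\mathbf a$ chosen uniformly from bin $w$.
- $P_0$ is the law of $\mathbf a+\mathbf d$, with $\mathbf a$ uniform on $\mathcal A^M$.
- $P_{\rm u}$ is the uniform law.

**Lemma 1.** *With probability tending to one as $M\to\infty$, the codebook is such that, for every $w$,*
$$G_w=P_{\rm u}+\frac{1-\delta}{\delta}(P_0-P_w)$$
*is a probability distribution on $(\mathcal A')^M$.*

*Proof.* For fixed $w$ and $\mathbf s$, the number $|\mathcal A|^MP_w(\mathbf s)$ is an average of $J$ independent indicators with mean $|\mathcal A|^MP_0(\mathbf s)$. Also $|\mathcal A|^MP_{\rm u}(\mathbf s)=2^{-\kappa M}$. By Hoeffding's inequality,
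$$\Pr\big[P_w(\mathbf s)>P_0(\mathbf s)+\delta P_{\rm u}(\mathbf s)\big]\le \exp\big(-2J\delta^22^{-2\kappa M}\big)=\exp\big(-2\cdot2^{M/2}\big).$$
There are only exponentially many pairs $(w,\mathbf s)$. So with probability tending to one, none of these events occurs. In that case $G_w\ge\delta P_{\rm u}\geq0$, and its total mass is one. ∎

Now let the sender and the jammer share a bit $K\sim\mathrm{Bern}(\delta)$, and let $\tilde{\mathbf d}=(1-K)\mathbf d$ be the mask actually applied.

- If $K=0$, the sender chooses $\mathbf a$ uniformly from bin $w$.
- If $K=1$, the jammer is silent and the sender draws $\mathbf a$ from $G_w$. The message is given up.

The law of $\mathbf a+\tilde{\mathbf d}$ is then
$$(1-\delta)P_w+\delta G_w=(1-\delta)P_0+\delta P_{\rm u},\tag{7}$$
which does not depend on $w$. The cost is $2\kappa+1$ bits of rate per symbol of $\mathcal A$, a doubling of the amplitude, and an extra error probability $\delta$. All probabilities are dyadic, so finitely many fair bits implement the rule exactly.

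### B. Levels and streams

It remains to arrange that each receiver sees the other user's digits only through such sums. Assume $r\ge1$. Let $h$ be the gain of larger magnitude and $gh$ the other gain, so that $|h|=2^q$ and $|g|=2^{-r}$. Write
$$n=Lr+\rho,\qquad L\in\mathbb Z,\quad 0\le\rho<r.$$

Starting from the top, cut the range of exponents $[p,q]$ into $2L+1$ *cells* of widths $\rho,\,r-\rho,\,\rho,\dots,\rho$. Alternate cells form two *chains*. The first has $L+1$ levels of width $\rho$, and the second has $L$ levels of width $r-\rho$. If $m>n$, there is also a *bottom cell* $[0,r]$. There are at most $2L+2$ cells in all.

A cell $[\nu,\nu+\omega]$ has a unit $\theta=\pm2^\nu$. Signs are chosen so that the next lower level of the same chain has unit $g\theta$. A cell with $\omega<7$ is left empty. Otherwise its digits lie in $\{0,\dots,Q-1\}$, where $Q=2^{\lfloor\omega\rfloor-6}$. Summing a geometric series gives, for any exponent $\nu$,
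$$\sum_{\text{used cells contained in }[0,\nu]}Q|\theta|\le2^{\nu-5}.\tag{8}$$

A *stream* carries one digit for each user. It has a signature $\mathbf u$, which is a vector indexed by time slots. Below, $a_i$ and $b_i$ are coded digits of user $i$, and $\tilde d_i$ is the mask applied to $a_i$. Three kinds of stream are used.

**Jammed streams.** Transmitter $j$ privately generates the mask $d_i$. For $m>n$, transmitter $i$ sends $(\mathbf u a_i+g\mathbf u\tilde d_j)/h$, and receiver $i$ gets
$$\mathbf u a_i+g\mathbf u(a_j+\tilde d_j)+g^2\mathbf u\tilde d_i.\tag{9}$$
For $m<n$, transmitter $i$ sends $(g\mathbf ua_i+\mathbf u\tilde d_j)/h$, and receiver $i$ gets
$$g^2\mathbf ua_i+g\mathbf u(a_j+\tilde d_j)+\mathbf u\tilde d_i.\tag{10}$$

**Keyed streams.** One random digit $d_1=d_2$ is shared over the link. Transmitter $i$ sends $\mathbf ua_i/h$. In addition, (4) is used to deliver $g\mathbf u\tilde d_j$ to receiver $i$ if $m>n$, and $\mathbf u\tilde d_j$ if $m<n$. Receiver $i$ gets, respectively,
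$$\mathbf ua_i+g\mathbf u(a_j+\tilde d_j)\qquad\text{or}\qquad g\mathbf ua_i+\mathbf u(a_j+\tilde d_j).\tag{11}$$
The transmitters take turns generating the shared digit.

**Canceled streams.** The digits $b_1,b_2$ are exchanged over the link, and (4) delivers $\mathbf ub_i$ to receiver $i$.

A jammed stream occupies three levels of a chain. The next lemma fills a chain exactly, even if its length is not a multiple of three. Let $[s,k]$ be the basis vector for slot $s\in\{1,2,3\}$ and level $k\in\{0,\dots,\ell-1\}$, counted from the top. Let $\mathbf D[s,k]=[s,k+1]$ be the downshift.

**Lemma 2.** *For $\ell\ge3$ there are $\ell$ vectors $\mathbf v$ with entries in $\{0,1\}$, supported on levels $0,\dots,\ell-3$, such that the $3\ell$ vectors $\mathbf v,\mathbf D\mathbf v,\mathbf D^2\mathbf v$ form a basis of $\mathbb R^{3\ell}$. Each coordinate is nonzero in at most three of these $3\ell$ vectors.*

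*Proof.* For $\ell=3$, take $[1,0],[2,0],[3,0]$.

For $\ell=4$, take
$$[1,0],\quad[1,1]+[2,0],\quad[2,1]+[3,0],\quad[3,1].$$
The first and last vectors, with their shifts, give levels 0–2 of slot 1 and levels 1–3 of slot 3. The others then give, in order, $[2,0],[2,1],[3,0],[2,2],[2,3],[1,3]$.

For $\ell=5$, take
$$[1,0],\quad[1,2]+[2,0],\quad[2,1],\quad[2,2]+[3,0],\quad[3,2].$$
The three single-term vectors give levels 0–2, 1–3 and 2–4 of slots 1, 2 and 3. The second vector then gives $[2,0],[1,3],[1,4]$, and the fourth gives $[3,0],[3,1],[2,4]$.

In these lists, each slot meets at most three vectors, each in one coordinate. This proves the last claim. To pass from $\ell$ to $\ell+3$, shift the list down by three levels and adjoin the list for $\ell=3$. ∎

Replacing $[s,k]$ by the unit of level $k$, placed in slot $s$, turns $\mathbf v,\mathbf D\mathbf v,\mathbf D^2\mathbf v$ into $\mathbf u,g\mathbf u,g^2\mathbf u$. A chain with $\ell$ levels of width $\omega$ can therefore be used in the following ways. Loads are per direction and rates are per user, both per slot. They are *nominal*, in that $\omega$ is counted in place of $\log Q$.

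| Use of the chain | Condition | Link load | Rate |
|---|---|---|---|
| Idle | none | $0$ | $0$ |
| Jammed streams of Lemma 2 | $\ell\ge3$ | $0$ | $\ell\omega/3$ |
| One keyed stream per slot, on the top level | $\ell=2$ | $\omega/2$ | $\omega$ |
| One canceled stream per level and slot | none | $\ell\omega$ | $\ell\omega$ |

The bottom cell, when present, carries one jammed stream per slot, with $\theta=1$. It contributes nominal rate $p$ at no load. The last two terms of (9) for this stream have total magnitude at most $3/64$, and are called the *tail*.

### C. Allocation in the different interference regimes

The pairs below are (load, rate), excluding the bottom cell. Canceled streams on both chains always give $(n,n)$.

*1) Weak interference $(\alpha<\frac12)$:* Here $L=0$. The segment from $(0,0)$ to $(n,n)$ lies on the line $C+(\sigma+\tau)/2$.

*2) Intermediate and very high interference $(\frac12\le\alpha<\frac23$ or $\alpha>2)$:* Here $L=1$, $\sigma=0$ and $\tau=\rho$. Keyed streams on the first chain give $(\rho/2,\rho)$. Adding canceled streams on the second gives $(r-\rho/2,r)$. The three segments joining $(0,0)$, these two points and $(n,n)$ lie on the lines $2C$, $C+\rho/2$ and $(n+2C)/3$.

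*3) Moderate and high interference $(\frac23\le\alpha<\frac34$ or $\frac32<\alpha\le2)$:* Here $L=2$ and $\sigma=\rho$. Jammed streams on the first chain give $(0,\rho)$. Adding keyed streams on the second gives $((r-\rho)/2,r)$. The two segments joining these points and $(n,n)$ lie on $2C+\rho$ and $(n+2C)/3$.

*4) Comparable signal and interference $(\frac34\le\alpha\le\frac32$, $\alpha\ne1)$:* Here $L\ge3$. Jammed streams on both chains give $(0,n/3)$. The segment to $(n,n)$ lies on $(n+2C)/3$.

Every segment lies on one of the lines in (6). Time sharing between groups of six slots therefore gives a *frame* of $T$ slots with load at most $C$ and nominal rate at least $R^*(C)-1$, including the bottom cell. For $C=0$ the load is zero.

Let $\mathcal A$ be the alphabet of the jammed and keyed digits $a_i$ in a frame, and let $\mathcal B$ be that of the canceled digits $b_i$. The number $\kappa$ of digits in $\mathcal A$ is at most $T(2L+2)$. Passing from nominal to actual rates costs at most 7 bits per cell and slot, so
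$$\log|\mathcal A|+\log|\mathcal B|\ge T\big(R^*(C)-1-7(2L+2)\big).\tag{12}$$

### D. Encoding, secrecy and decoding

A block consists of $M$ frames. Split $W_i$ into $(W_i',W_i'')$. The part $W_i''$ selects a codeword $\mathbf b_i$ from a random codebook uniform on $\mathcal B^M$. The part $W_i'$ is encoded into $\mathbf a_i$ as in Section IV-A, with an independent codebook, a coin $K_i$, and the mask $\tilde{\mathbf d}_i=(1-K_i)\mathbf d_i$.

Transmitter $i$ generates $K_i$ and sends it over the link at the start of the block. The shared digits of each frame are exchanged before that frame. This needs only a fixed initial delay, which does not affect the rate as $M\to\infty$.

*Power.* Apart from the precoding (4), each transmitter places at most three digits, each below $2Q$, in any cell and slot. The mask of the bottom cell adds at most $1/64$. By (8), this part of the input has magnitude at most $6/32+1/64$. Also $|t_i|\le2^{q-5}$ and $\Gamma\ge2^{q-1}$, so (4) adds at most $2/32$. Hence $|x_i|\le1$ in every slot, for all values of the coins.

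*Secrecy.* By (9)–(11), the signal $\mathbf s_2$ is a function of
$$\mathbf a_1+\tilde{\mathbf d}_1\qquad\text{and}\qquad\big(\mathbf a_2,\ \mathbf b_2,\ \tilde{\mathbf d}_2^{\rm jam}\big),$$
where $\tilde{\mathbf d}_2^{\rm jam}$ contains only the mask digits of jammed streams. The keyed digits, which are common to $\mathbf d_1$ and $\mathbf d_2$, appear only in the first quantity.

Fix both messages. The first quantity has the law (7). The second is determined by $w_2$, $K_2$, the randomness used to choose $\mathbf a_2$, and $\mathbf d_2^{\rm jam}$. It is therefore independent of the first, and its law does not depend on $w_1$. So the law of $\mathbf s_2$ does not depend on $w_1$. Receiver 1 is treated in the same way, and (3) holds exactly.

*Decoding.* Condition on $K_1=K_2=0$, which fails with probability at most $2\delta$. In each slot, the noiseless received value is the tail plus a sum of cell units, with integer coefficients in $[0,6Q]$.

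Suppose that two such values have different coefficients, and let $[\nu,\nu+\omega]$ be the highest cell in which they differ. By (8), their distance is at least
$$2^\nu-6\cdot2^{\nu-5}-6/64>1/2.$$
Thus $y_i$ and $\lfloor2z_i\rfloor$ determine the coefficients. By Lemma 2 and (11), the coefficients of a frame determine its digits $a_i$ and $b_i$. Since $H(\lfloor2z_i\rfloor)<4$, independent uniform digits give, per frame,
$$I(a_i;\mathbf y_i)\ge\log|\mathcal A|-4T,\qquad I(b_i;\mathbf y_i)\ge\log|\mathcal B|-4T.$$

Averaged over the codebooks, the frames are independent and identically distributed, and the codewords not sent are independent of the output. The usual random coding argument therefore applies to each codebook separately. The error probability vanishes if $W_i'$ and $W_i''$ carry fewer than
$$\log|\mathcal A|-4T-(2\kappa+1)\qquad\text{and}\qquad\log|\mathcal B|-4T$$
bits per frame, respectively. A part whose bound is not positive is omitted. By Markov's inequality and Lemma 1, there are codebooks that are both reliable and admissible in Section IV-A.

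By (12), the total loss from $R^*(C)$ is at most
$$1+7(2L+2)+8+2(2L+2)+1=18L+28<30(1+n/r).$$
If $0<r<1$, then $R^*(C)\le q\le1+n/r$, and the bounds below are trivial. This proves the following result.

**Theorem 4.** *Let $m\ne n$. For every $C>0$,*
$$R^*(C)-30\left(1+\frac nr\right)\le R_P\le R_W\le R^*(C)+c.\tag{13}$$
*Moreover, the symmetric rate $\big(R^*(0)-30(1+n/r)\big)^+$ is achievable with perfect secrecy when the link carries just one bit in each direction during the entire block. That bit is a biased coin, independent of the messages. Both lower bounds are attained with $|x_i|\le1$ in every slot and with finitely many fair random bits.*

Since $n/r=\alpha/|1-\alpha|$, the gap in (13) depends only on $\alpha$.

## V. Discussion

### A. Numerical Examples

The table uses the parameters of the examples in [1]. For the Gaussian columns, $(m,n,C)$ is multiplied by $t$, and the limit of the rate divided by $t$ is shown. When $r\ge1$ we have $C_0\ge q-3$, so Theorems 1 and 3 give $\min\{C,q\}$ for the data-only limit. An asterisk means that one bit per block is allowed in each direction. Without that bit, the entry is zero.

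| $(m,n,C)$ | SLDIC scheme of [1] | Gaussian, data bits only | Gaussian, with random bits |
|---|---|---|---|
| $(4,2,0)$ | $2$ | $0$ | $2^{*}$ |
| $(4,2,2)$ | $4$ | $2$ | $4$ |
| $(5,4,0)$ | $2$ | $0$ | $(7/3)^{*}$ |
| $(5,4,1)$ | $3$ | $1$ | $3$ |
| $(2,4,2)$ | $5/2$ | $2$ | $8/3$ |

Both Gaussian columns are optimal values. In the second row, [1] attains the capacity without secrecy constraints by exchanging data alone. In the Gaussian channel, every perfectly secret code that exchanges data alone loses half of that rate.

### B. Further Remarks

1. Fix $C>0$ and $\alpha<2$ with $\alpha\ne1$. Then $R^*(0)$ is a positive multiple of $m$. So $R_P$ grows linearly in $m$, whereas $R_D=C$ for all large $m$.
2. For the same $\alpha$ and large $m$, $R_P$ is discontinuous at $C=0$. Unlike the example in [7], this occurs under average error probability, and it is caused by the secrecy constraint.
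3. The coins are used to discard the messages occasionally. Theorem 2 shows that a finite-constellation code with rate above $2C$ must sometimes produce the same inputs for different messages.
4. The proof of (5) needs only $h_c\ne0$ and a finite exponential moment of $\|\mathbf x_i\|$. It therefore also covers very weak interference and Gaussian artificial noise. It does not cover the heavy-tailed inputs of [6], which satisfy a power constraint only in expectation.
5. Theorems 1 and 2 use the conditional requirement (3). They also hold under $I(W_i;\mathbf y_j)=0$ if $C=0$, by the same proofs. They hold under that condition as well if $\mathbf s_j$ determines $W_j$, since (3) then follows. Whether Theorem 1 holds under the unconditional requirement in general is not settled here. Theorem 4 holds under either requirement.

## VI. Conclusions

With power-limited codewords and secrecy for every message pair, the choice between sharing data and sharing random bits has a much larger effect in the Gaussian channel than the deterministic schemes of [1] suggest. Data sharing cannot support a rate above that of the link. One coin in each direction per block, added to a layered scheme, attains the weak-secrecy symmetric capacity with zero leakage, to within a gap depending only on $\alpha\ne1$. The exact capacity with random bits, and a gap that stays bounded as $\alpha\to1$, remain open.

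## Appendix: Proof of Theorem 3

Consider reliable, weakly secret codes of symmetric rate $R$. Write $X\lesssim X'$ if $X\le X'+c'N$ for an absolute constant $c'$ and all large $N$. The following maximum-entropy bound is used repeatedly. If $\mathbf k$ takes values in $\mathbb Z^N$ and $\mathbb E\|\mathbf k-f(Z)\|^2=O(N4^{u})$ for some function $f$ and some $u\ge0$, then $H(\mathbf k|Z)\lesssim Nu$.

Put $S_i=\lfloor h_c\mathbf x_i\rfloor$ and $Y_i=\lfloor h_d\mathbf x_i\rfloor+S_j$. The entries of $\mathbf s_i-Y_i$ lie in $[0,2)$. Hence $H(Y_i|\mathbf y_i)\lesssim0$ and $I(W_i;\mathbf y_i|Y_i)\le\frac N2\log5$. Fano's inequality and weak secrecy now give
$$H(W_i|Y_i)\lesssim0,\qquad NR\lesssim H(W_i|Y_j,W_j).\tag{14}$$

*First two terms of (6).* First, $NR\lesssim H(Y_1)\lesssim Nq$. Next, (2) and (14) give
$$NR\lesssim H(Y_i)-H(S_j|V)\quad(i=1,2),\qquad NR\lesssim H(Y_1|Y_2).$$
Adding these three inequalities and using (2) again,
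$$\begin{aligned}3NR&\lesssim H(Y_1)+H(Y_1,Y_2)-H(S_1,S_2|V)\\&\le H(Y_1)+H(V)+H(Y_1,Y_2|S_1,S_2)\\&\lesssim N(q+2C+2p)=N(3p+n+2C).\end{aligned}$$

*Last two terms of (6).* Let $A_i=H(W_i|V)$ and $B_i=H(W_i|Y_j,W_j,V)$. It is shown below that
$$A_1+A_2\lesssim2N(p+\tau),\qquad B_1+B_2\lesssim2N(p+\sigma).\tag{15}$$
Put $\Delta=I(W_1;V)+I(W_2;V)\ge0$. Then $2NR=A_1+A_2+\Delta$. By (14), $NR\lesssim B_i+H(V|W_j)$. Hence
$$2NR\lesssim2N(p+\tau)+\Delta,\qquad 2NR\lesssim2N(p+\sigma)+4NC-\Delta.$$
The second inequality gives the fourth term of (6), and the sum of the two gives the third.

It remains to prove (15). From now on, all entropies are conditioned on $V$, so the two users are independent.

*Case $m<n$.* Here $p=0$, $\tau=m$ and $\sigma=(m-r)^+$. We have
$$A_i=H(W_i|\mathbf x_j)\lesssim H(Y_i|\mathbf x_j)\lesssim Nm.$$
Let $U_i=\lfloor2^r\mathbf x_i\rfloor$. The vector $\pm Y_j/h_d$ estimates $U_i$ with bounded mean square error per coordinate, so $H(U_i|Y_j)\lesssim0$. Therefore
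$$B_i\lesssim H(W_i|U_i)=H(W_i|U_i,\mathbf x_j)\lesssim H(Y_i|U_i,\mathbf x_j)\lesssim N(m-r)^+.$$

*Case $m>n$.* For $0\le s\le n$, put $U_i=\lfloor2^s\mathbf x_i\rfloor$ and $U_i'=\lfloor2^{s-r}\mathbf x_i\rfloor$. Since $H(Y_i|U_i,W_i)\ge H(S_j)\gtrsim H(U_j)$,
$$A_i\lesssim I(W_i;U_i,Y_i)\lesssim I(W_i;U_i)+H(Y_i|U_i)-H(U_j).$$
Summing over $i$, as in the genie-aided bound of [11], gives
$$A_1+A_2\lesssim\sum_i\big[H(Y_i|U_i)-H(U_i|W_i)\big].\tag{16}$$
For $s=n$, we have $H(Y_i|U_i)\lesssim N\max\{r,n\}=N(p+\tau)$. This proves the first part of (15).

Now take $s=\min\{n,2r\}$, so that $m-s=p+\sigma$. The maximum-entropy bound gives four estimates:

- $H(U_j'|U_j)\lesssim0$.
- $H(U_j'|Y_j)\lesssim0$, because the interference in $2^{s-r}Y_j/h_d$ has coefficient $2^{s-2r}\le1$.
- $H(U_i'|Y_j,U_j)\lesssim0$, because $(Y_j,U_j)$ determines $h_c\mathbf x_i$ to within $O(2^{m-s})$ in each coordinate.
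- $H(Y_i|U_i,U_j')\lesssim N(m-s)$, because both summands of $Y_i$ are then known to within $O(2^{m-s})$.

The first three imply
$$H(U_i'|Y_j,W_j)\lesssim H(U_j|U_j',W_j)\lesssim H(U_j|W_j)-H(U_j'|W_j).$$
Since $B_i\le H(W_i|U_i')+H(U_i'|Y_j,W_j)$, it follows that
$$B_i\lesssim A_i-I(W_i;U_i')+H(U_j|W_j)-H(U_j'|W_j).$$
Summing over $i$ and applying (16),
$$B_1+B_2\lesssim\sum_i\big[H(Y_i|U_i)-H(U_j')\big]\le\sum_iH(Y_i|U_i,U_j')\lesssim2N(m-s).$$
This proves the second part of (15). ∎

## References

[1] P. Mohapatra and C. R. Murthy, "Secrecy in the 2-user symmetric deterministic interference channel with transmitter cooperation," arXiv:1301.6512, 2013.

[2] P. Mohapatra and C. R. Murthy, "On the capacity of the two-user symmetric interference channel with transmitter cooperation and secrecy constraints," *IEEE Trans. Inf. Theory*, 2016; arXiv:1402.5359.

[3] C. Geng, R. Tandon, and S. A. Jafar, "On the symmetric 2-user deterministic interference channel with confidential messages," in *Proc. IEEE GLOBECOM*, 2015.

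[4] J. Chen, "Secure communication over interference channel: To jam or not to jam?" arXiv:1810.13256, 2018.

[5] F. Li and J. Chen, "Adding common randomness can remove the secrecy constraints in communication networks," arXiv:1907.04599, 2019.

[6] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," arXiv:1206.3392, 2012.

[7] M. Langberg and M. Effros, "On the capacity advantage of a single bit," arXiv:1607.07024, 2016.

[8] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," arXiv:1402.0062, 2014.

[9] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," arXiv:1810.00295, 2018.

[10] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370, 2012.

[11] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.
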